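\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,algorithm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}{{\noindent\bf Proof:}}{\hfill$\Box$\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathbb{E}_n}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\I}{\mathbb{I}}

\title{A multi-stage convex relaxation for sparse quantile regression below the quadratic sample size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the computation of an $s$-sparse quantile regression vector when the $n\times p$ design is only known to have bounded entries and to satisfy restricted strong convexity. For such designs, the multi-stage convex relaxation of the zero-norm penalized check loss can have unbounded error when $n\le s^2\log p$. We modify the relaxation by adding a proximal term whose center is optimized over a polytope, so that each stage is a convex quadratic program. As soon as $n\gtrsim s\log p$, the iterates converge linearly to an error of order $R\sqrt{s\log p/n}$, where $R$ is an explicit quantile of the noise magnitude. For noise with a finite $q$th moment, $q>0$, we derive an explicit rate for all sample sizes from nearly linear to quadratic in $s$, and prove a matching lower bound in the low-degree framework. For example, under finite variance the rate in this range is $\min\{(s\log p/n)^{3/10},\,s^{3/2}\log p/n\}$.
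\end{abstract}

\section{Introduction}\label{sec1}

Quantile regression (QR), introduced in \cite{KB78}, models one conditional quantile of a response and leaves the rest of its distribution free. The noise may be skewed and heavy-tailed, and its law may vary with the covariates. In particular, the conditional mean need not be linear, so sparse QR cannot be reduced to sparse least squares. For the latter problem with Gaussian noise, restricted strong convexity (RSC) of a normalized design suffices for the Lasso to attain the rate $\sqrt{s\log p/n}$; see \cite{BRT09,NRWY12}.

\medskip

The theory of penalized QR asks more of the design, because the check loss has no curvature far from the origin. \cite{BC11} obtained the rate $\sqrt{s\log p/n}$ under a restricted nonlinearity condition; \cite{Wang13} used an additional restricted eigenvalue defined through the $\ell_1$-norm of the fitted values; and \cite{dOrsi21} treated symmetric noise and the Huber loss under a well-spreadness condition, which was studied further in \cite{Chen22}. Bounded entries and RSC imply these conditions, with the strength required, only when $n\gtrsim s^2\log p$. For concave penalties, \cite{FXZ14} analyzed the local linear approximation of \cite{ZL08}, and \cite{TWZ22} proved oracle rates for a reweighted smoothed QR under random designs with light-tailed one-dimensional marginals.

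\medskip

Zhang, Pan and Bi \cite{ZPB19} sought a guarantee under RSC alone. They proposed a multi-stage convex relaxation approach (MSCRA), in the spirit of \cite{Zhang10}, for the zero-norm penalized check loss. Their Theorem 4.1 bounds the error of every inexact iterate by a multiple of $\lambda\sqrt{s}\|\varepsilon\|_\infty$, where $\lambda$ is the penalty level and $\varepsilon$ is the noise, and their Theorem 4.2 gives linear convergence. Both theorems require $\lambda\gtrsim\|X\|_1/n$ and $\lambda s\|X\|_{\max}\lesssim\kappa$, where $\kappa$ is the RSC constant. These two requirements are incompatible as stated; see Remark \ref{rem-bound}(ii). If the first is relaxed to the usual $\lambda\gtrsim\sqrt{\log p/n}$, the second again means $n\gtrsim s^2\log p$. Example \ref{example} shows that this restriction comes from the algorithm itself.

\medskip

The aim of this work is to determine what can be computed below that sample size. In Sections \ref{sec2} and \ref{sec3} we describe the large noise entries by a complementarity constraint and relax it, together with the zero-norm, stage by stage. In Section \ref{sec4} we prove an error bound and a linear convergence theorem of the same form as those in \cite{ZPB19}. They hold for $n\gtrsim s\log p$ and for every $\lambda\gtrsim\sqrt{\log p/n}$, and they have a quantile of the noise magnitude in place of $\|\varepsilon\|_\infty$. For bounded noise they give the rate $\sqrt{s\log p/n}$. To our knowledge, no earlier polynomial-time method for sparse QR has this guarantee under bounded entries and RSC alone. We also obtain a rate under a $q$th noise moment for every $q>0$. For $q=2$ it reads
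\begin{equation}\label{rate-two}
 \|\beta^k-\beta^*\|\lesssim
 \begin{cases}
 (s\log p/n)^{3/10} & {\rm if}\ s\log^3p\lesssim n\le s^{12/7}\log p,\\
 s^{3/2}\log p/n & {\rm if}\ s^{12/7}\log p\le n\le s^2\log p,\\
 (s\log p/n)^{1/2} & {\rm if}\ n\ge s^2\log p,
 \end{cases}
\end{equation}
where $n\gtrsim s\log^3p$ is assumed in all three cases.

\medskip

In Section \ref{sec5} we show, for every $q$, that these rates are matched by a lower bound in the low-degree framework of \cite{Hopkins18,KWB19}. Computational barriers at $n\approx s^2$ are known for sparse principal components \cite{BR13} and for sparse regression with adversarial contamination \cite{BB20}; see also \cite{BDT24}. Our bound involves no adversarial contamination, and it quantifies the accuracy that remains available below the barrier. It is a theorem about a restricted class of statistics, and is only evidence about general polynomial-time algorithms.

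\medskip

We write $e$ for the all-ones vector, $\I\{\cdot\}$ for an indicator, and $\|\cdot\|$ for the Euclidean norm. For a matrix, $\|\cdot\|_{\max}$ is the largest absolute entry and $\|\cdot\|_1$ is the largest absolute column sum. For $u\in\R^n$, put $\En[u]:=n^{-1}\sum_iu_i$ and $\|u\|_n:=\|u\|/\sqrt n$. Scalar functions and products act on vectors entrywise. For $c>0$ and $t\in\R$, let
\[
 [t]_c:=\min(|t|,c)\quad{\rm and}\quad d_c(t):=(|t|-c)_+.
\]
We assume $3\le n\le p$, and set
\[
 \eta:=\sqrt{\frac{s\log p}{n}},\qquad
 \eta_0:=\sqrt{\frac{s+\log p}{n}},\qquad
 \Gamma:=\max\Big(1,\frac{s^2\log p}{n}\Big).
\]

\section{Sparse quantile regression and a complementarity constraint}\label{sec2}

Fix $\tau\in(0,1)$ and write $\underline\tau:=\min(\tau,1-\tau)$. We observe
\begin{equation}\label{model}
 y=X\beta^*+\varepsilon,
\end{equation}
where $X=[x_1\ \cdots\ x_n]^{\T}$ is deterministic and $\beta^*$ is supported in a set $S$ of size $s\ge1$. The check loss is $f_\tau(z):=\En[\theta_\tau(z)]$ with $\theta_\tau(u):=(\tau-\I\{u\le0\})u$.

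\begin{assumption}\label{ass-design}
$\|X\|_{\max}\le1$, and there is $\kappa>0$ such that $\frac{1}{2n}\|X\Delta\|^2\ge\kappa\|\Delta\|^2$ whenever $\|\Delta_{S^c}\|_1\le3\|\Delta_S\|_1$.
\end{assumption}

\begin{assumption}\label{ass-noise}
The $\varepsilon_i$ are independent, $\Pr(\varepsilon_i\le0)=\tau$, and there is $\nu>0$ such that $\Pr(0<\varepsilon_i\le t)\ge\nu t$ and $\Pr(-t<\varepsilon_i\le0)\ge\nu t$ for all $i$ and all $t\in(0,1]$.
\end{assumption}

The bound $1$ in each assumption only fixes the scales of $X$ and $y$. The cone in Assumption \ref{ass-design} is contained in the one used in \cite{ZPB19}. Assumption \ref{ass-noise} adds to their model the customary local condition that identifies the quantile. The next example is a version of the Dirac comb of \cite{DS89}.

\begin{example}\label{example}
Let $s$ be even and $s\log^4p\lesssim n\le s^2\log p$. Draw the rows of $X$ independently as follows. With probability $1/s$, the entries in $S$ all equal one random sign. Otherwise they are uniform among the sign vectors with sum zero. The other entries are independent random signs. The rows are isotropic, so Assumption \ref{ass-design} holds with high probability by Lemma \ref{lem-rip}.

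Let $\beta^*$ have equal entries on $S$. With high probability, $X\beta^*$ has at most $2n/s$ nonzero entries, and Hoeffding's inequality gives
\[
 n^{-1}\big\|X^{\T}(\tau e-\I\{y\le0\})\big\|_\infty\le\sqrt{\log p/n}+2/s\le3\sqrt{\log p/n}.
\]
For $\lambda>3\sqrt{\log p/n}$, zero is then the unique minimizer of $f_\tau(y-X\beta)+\lambda\|\beta\|_1$. All exact iterates of the MSCRA of \cite{ZPB19} started from $w^0=0$ therefore vanish, however large $\beta^*$ is and even if the noise is bounded.
\end{example}

The check loss fails here because it grows only linearly in a few large residuals. A quadratic penalty on large residuals would repair this, but it must be switched off where the noise itself is large. We use a vector $\omega\in[0,1]^n$ as the switch. For $\pi\in(0,1)$, define the polytope
\begin{equation}\label{Omega}
 \Omega:=\Big\{\omega\in[0,1]^n:\ \|X^{\T}{\rm Diag}(\omega-\pi e)X\|_{\max}\le n\mu\Big\},
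 \quad\mu:=3\sqrt{\frac{\pi\log p}{n}}+\frac{3\log p}{n}.
\end{equation}
It contains $\pi e$, and by its definition
\begin{equation}\label{leverage}
 \En[\omega(X\Delta)^2]\le\pi\|X\Delta\|_n^2+\mu\|\Delta\|_1^2
 \qquad\forall\,\omega\in\Omega,\ \Delta\in\R^p.
\end{equation}
Thus, when $\pi$ and $s\mu$ are small, no element of $\Omega$ can hide much of a sparse signal. The following lemma, proved in Appendix A, shows that some element covers all the large noise entries.

\begin{lemma}\label{lem-omega}
Suppose that $\max_i\Pr(|\varepsilon_i|>R)\le\pi$. On an enlarged probability space there is a random $\omega^*\in\{0,1\}^n$ such that $\omega_i^*=1$ whenever $|\varepsilon_i|>R$, and $\Pr(\omega^*\in\Omega)\ge1-2p^{-2}$.
\end{lemma}

With high probability, $(\beta^*,\omega^*)$ therefore satisfies the complementarity-type constraint
\begin{equation}\label{complement}
 d_R\big((e-\omega)(y-X\beta)\big)=0,\qquad\omega\in\Omega.
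\end{equation}
Its only nonconvex ingredient is the product $\omega(y-X\beta)$.

\section{Multi-stage convex relaxation approach}\label{sec3}

At stage $k$ we replace this product by $\omega z^{k-1}$, where $z^{k-1}:=y-X\beta^{k-1}$, and penalize the violation of \eqref{complement}. To gain curvature between a lower level $B\le R$ and $R$, we also use the even convex function
\[
 g(u):=\tfrac12\big[d_B(u)^2-d_R(u)^2\big],\qquad g'(u)={\rm sign}(u)\big([u]_R-B\big)_+.
\]
With $z=y-X\beta$, the objective of stage $k$ is
\begin{equation}\label{Fk}
 F_k(\beta,\omega):=f_\tau(z)+\gamma_k\En\Big[g(z)+\tfrac12d_R(z-\omega z^{k-1})^2\Big]
 +\lambda\sum_{j=1}^p(1-w_j^{k-1})|\beta_j|.
\end{equation}
It is jointly convex in $(\beta,\omega)$.

\begin{algorithm}[h]
\caption{\label{Alg}{\bf(MSCRA with an optimized proximal center)}}
\textbf{Initialization:} Choose $1\le B\le R$, $\pi\in(0,1)$, $\lambda,\varrho>0$ and $a>1$. Set $\beta^0=w^0=0$ and
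\[
 \gamma_0=\min\Big(\frac1B,\frac{\lambda}{\|y\|_\infty+R}\Big),\qquad
 \gamma_k=\min\Big(\frac1B,2^k\gamma_0\Big),\qquad
 \rho_k=\frac{\varrho\gamma_{k+1}}{\lambda}.
\]
\textbf{for} $k=1,2,\ldots$
\begin{enumerate}
\item Compute an inexact minimizer $(\beta^k,\omega^k)$ of $F_k$ over $\R^p\times\Omega$.
\item For $j=1,\ldots,p$, set
\begin{equation}\label{wk}
 w_j^k=\min\Big[1,\max\Big(0,\frac{(a+1)\rho_k|\beta_j^k|-2}{2(a-1)}\Big)\Big].
\end{equation}
\end{enumerate}
\textbf{end for}
\end{algorithm}

\begin{remark}\label{rem-alg}
{\bf(i)} In Step 1 we require $\omega^k\in\Omega$ and, for some $\delta^k\in\R^p$ with $\|\delta^k\|\le r_k$,
\begin{equation}\label{inexact}
 F_k(\beta^k,\omega^k)\le F_k(\beta,\omega)+\langle\delta^k,\beta^k-\beta\rangle+1/n
 \qquad\forall(\beta,\omega)\in\R^p\times\Omega.
\end{equation}
This allows both a subgradient residual, as in \cite{ZPB19}, and an error in the objective value.

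\noindent
{\bf(ii)} The update \eqref{wk} is the one that \cite{ZPB19} derived from an exact penalty for the zero-norm, and deleting the middle term of \eqref{Fk} gives their subproblem. Since
\[
 z-\omega z^{k-1}=\big[(e-\omega)y+\omega X\beta^{k-1}\big]-X\beta,
\]
the new term pulls each fitted value toward a center between the response and the previous fit. Convex sets of sample weights defined through second moments appear in robust sparse estimation \cite{BDLS17}, and the geometric schedule for $\gamma_k$ is analogous to the path following in \cite{WLZ14}.

\noindent
{\bf(iii)} We have $g(u)=\min\{\frac12u_1^2+(R-B)|u_2|:|u-u_1-u_2|\le B\}$. Hence each stage is a convex quadratic program with $O(p)$ variables and $O(p^2)$ constraints, and \eqref{inexact} can be met with $r_k=0$ in polynomial time. The parameter $\gamma_k$ equals $1/B$ from the stage $k_0:=\lceil\log_2(1/(B\gamma_0))\rceil$ on.
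\end{remark}

\section{Theoretical guarantees of Algorithm \ref{Alg}}\label{sec4}

The results of this section are proved in Appendix B. Put $\zeta_i:=g'(\varepsilon_i)$ and $b:=\max_i|\E\zeta_i|$. The number $b$ measures the bias that $g$ introduces under skewed noise. The parameters are subject to the following conditions, in which $c_0$ is a small constant.

\begin{assumption}\label{ass-tuning}
\begin{itemize}
\item[\rm(a)] $s\log p\,[1+\log n\log(R/B)]\le c_0n$ and $R/B\le1+\sqrt n/\log p$;
\item[\rm(b)] $\max_i\Pr(|\varepsilon_i|>R)\le\pi\le c_0/\Gamma$;
\item[\rm(c)] $\max_i\E\zeta_i^2\le c_0B^2$ and $b\le B^{3/2}\lambda\sqrt s$;
\item[\rm(d)] $\lambda\ge c_0^{-1}\sqrt{\log p/n}$, $\varrho\le c_0$, and $r_k\le c_0\lambda\sqrt s$ for all $k$.
\end{itemize}
\end{assumption}

\begin{theorem}\label{thm-bound}
There are constants $c_0\in(0,1)$ and $C$, depending only on $(\kappa,\nu)$, with the following property. Under Assumptions \ref{ass-design}, \ref{ass-noise} and \ref{ass-tuning}, with probability at least $1-5p^{-2}$, every iterate satisfies
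\[
 \|\beta^k-\beta^*\|+\|X(\beta^k-\beta^*)\|_n+\frac{\|\beta^k-\beta^*\|_1}{\sqrt s}
 \le C\lambda\sqrt s\,\max\big(B,2^{-k}/\gamma_0\big).
\]
In particular, the right-hand side equals $CB\lambda\sqrt s$ for all $k\ge k_0$.
\end{theorem}

\begin{remark}\label{rem-bound}
{\bf(i)} The simplest choice is $B=R$. Then $g=0$, condition (c) is automatic, and (a) reads $n\ge c_0^{-1}s\log p$. With the smallest admissible $\lambda$,
\[
 \|\beta^k-\beta^*\|\lesssim R\sqrt{s\log p/n}\qquad(k\ge k_0)
\]
for any $R\ge1$ that each $|\varepsilon_i|$ exceeds with probability at most $c_0/\Gamma$. No moment is needed. One can take $R=O(1)$ for bounded noise and $R=O(1+\log\Gamma)$ for sub-exponential noise. Note that $\Gamma\le s$.

\noindent
{\bf(ii)} Compared with \cite[Theorem 4.1]{ZPB19}, the upper restriction on $\lambda$ is removed, the lower one drops from $\|X\|_1/n$ to $\sqrt{\log p/n}$, the factor $\|\varepsilon\|_\infty$ becomes $B$, and the tolerance $r_k$ may be of order $\lambda\sqrt s$ instead of $\lambda$. Their statement is deterministic, whereas ours uses Assumption \ref{ass-noise}. However, their interval for $\lambda$ is nonempty, for a positive value of their constant $c$, only if $\kappa>54s\|X\|_{\max}\|X\|_1/n$. RSC applied to a coordinate vector gives $\kappa\le\|X\|_{\max}\|X\|_1/(2n)$, so this cannot occur.
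\end{remark}

The next theorem shows how the weights \eqref{wk} remove the shrinkage bias.

\begin{theorem}\label{thm-linear}
Let $\Lambda:=\{j\in S:|\beta_j^*|<3B\lambda/\varrho\}$. Under the assumptions of Theorem \ref{thm-bound}, and on the same event, for all $k\ge k_0$,
\[
 \|\beta^k-\beta^*\|\le C\bigg[B\sqrt{\frac{s+\log p}{n}}+\frac{b}{\sqrt B}
 +B\lambda\sqrt{|\Lambda|}+B\!\sum_{j=k_0+1}^k\!2^{j-k}r_j+2^{k_0-k}B\lambda\sqrt s\bigg],
\]
where $C$ depends only on $(\kappa,\nu)$.
\end{theorem}

\begin{remark}
The identification error $B\lambda\sqrt{|\Lambda|}$ counts only the weak coefficients. In \cite[Theorem 4.2]{ZPB19}, a single weak coefficient contributes the full factor $\sqrt s$. Suppose that $B=R$, $\lambda\asymp\sqrt{\log p/n}$, $r_k\le\eta_0$ and $\Lambda=\emptyset$. Then $O(\log\log p)$ stages after $k_0$ give the error $O(R\eta_0)$. For bounded noise this is the oracle rate $\sqrt{(s+\log p)/n}$, under $n\gtrsim s\log p$ and signals of size $\sqrt{\log p/n}$.
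\end{remark}

For heavy-tailed noise it can pay to take $B<R$. For $q>0$ and $G\ge1$, define
\begin{equation}\label{Kq}
 K_q(G):=\max\Big\{1,\ G^{\frac1q-\frac12},\ \min\big(G^{\frac1q},\Theta_q(G)\big)\Big\},\qquad
 \Theta_q(G):=\begin{cases}\eta^{-\frac{2}{2q+1}}&{\rm if}\ q\ge1,\\
 \big(G^{\frac1q-1}/\eta\big)^{\frac23}&{\rm if}\ q<1.\end{cases}
\end{equation}

\begin{theorem}\label{thm-moment}
Suppose that Assumptions \ref{ass-design} and \ref{ass-noise} hold and that $\max_i\E|\varepsilon_i|^q\le\sigma^q$ for some $q>0$ and $\sigma\ge1$. There are constants $C',C''$, depending only on $(\kappa,\nu,q,\sigma)$, with the following property. Let $n\ge C''s\log^3p$, and choose
\[
 \pi=c_0/\Gamma,\quad R=\sigma\pi^{-1/q},\quad B=\min\big(R,C'K_q(\Gamma)\big),\quad
 \lambda=c_0^{-1}\sqrt{\log p/n},\quad\varrho=c_0,\quad r_k\le\eta.
\]
Then, with probability at least $1-5p^{-2}$,
\[
 \|\beta^k-\beta^*\|\le C''K_q(\Gamma)\sqrt{\frac{s\log p}{n}}\qquad{\rm for\ all}\ k\ge k_0.
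\]
\end{theorem}

\begin{remark}
{\bf(i)} For $q\ge2$ the rate is $\min\{\eta^{(2q-1)/(2q+1)},\,\eta\Gamma^{1/q}\}$, which gives \eqref{rate-two} when $q=2$.

\noindent
{\bf(ii)} In \eqref{Kq}, the term $G^{1/q}$ corresponds to the choice $B=R$, the term $G^{1/q-1/2}$ to the variance of $\zeta$, and $\Theta_q$ to its bias. For symmetric noise $b=0$, and the same proof allows $K_q(\Gamma)$ to be replaced by $\max(1,\Gamma^{1/q-1/2})$. The slow rates in \eqref{rate-two} are thus caused by skewness.
\end{remark}

\section{A matching low-degree lower bound}\label{sec5}

We say that a statistic $\Phi(X,y)$ has \emph{column degree} at most $D$ if it is a finite sum of functions, each depending only on $y$ and on at most $D$ columns of $X$. The functions are assumed square integrable under the null law below. This is a form of the coordinate degree of \cite{Hopkins18,Kunisky24}. The class contains all polynomials of degree $D$ in the data and allows arbitrary dependence on $y$.

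Let $\mathcal M_q$ be the class of instances of \eqref{model} with $X\in\{\pm1\}^{n\times p}$ that satisfy Assumptions \ref{ass-design} and \ref{ass-noise} with $\kappa=1/8$ and $\nu=\underline\tau/8$, and for which $\max_i\E|\varepsilon_i|^q\le2^{q+1}$. The following theorem is proved in Appendix C.

\begin{theorem}\label{thm-lower}
For every $\tau\in(0,1)$ and $q>0$ there are constants $c,C>0$ with the following property. Let $s$ be even, $p\ge s^3$ and $n\ge Cs\log^4p$. Let $D$ be an integer with $1\le D\le\Gamma$ and $K_q(\Gamma/D)\ge C$. Then there are two random instances of \eqref{model}, each belonging to $\mathcal M_q$ with probability at least $1-1/p$, whose data $(X,y)$ have laws $Q$ and $P$ such that:
\begin{itemize}
\item[\rm(a)] $\beta^*=0$ under $Q$, and $\|\beta^*\|\ge cK_q(\Gamma/D)\sqrt{s\log p/n}$ under $P$;
\item[\rm(b)] every $\Phi$ of column degree at most $D$ satisfies
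$|\E_P\Phi-\E_Q\Phi|\le2p^{-1/12}\sqrt{{\rm Var}_Q\,\Phi}$.
\end{itemize}
\end{theorem}

\begin{remark}
{\bf(i)} Suppose that an estimator has, with high probability on $\mathcal M_q$, an error below half the separation in (a). Then its norm distinguishes $P$ from $Q$. Part (b) says that no statistic of column degree $D$ separates these laws, even weakly. For polylogarithmic $D$, such a bound is commonly taken as evidence of hardness for polynomial time. That inference is a heuristic, and it has exceptions \cite{JV26}.

\noindent
{\bf(ii)} Since $K_q(\Gamma)\le D^{1/q}K_q(\Gamma/D)$, Theorems \ref{thm-moment} and \ref{thm-lower} match up to a constant for fixed $D$, and up to logarithms for polylogarithmic $D$. If $q\ge2$ and $D\le\Gamma\eta^{2q/(2q+1)}$, both bounds have the exact order $\eta^{(2q-1)/(2q+1)}$, even when $D$ is a power of $s$. When $K_q$ is bounded, the rate is $\eta$, which is the usual minimax rate under Gaussian noise \cite{RWY11}.
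\end{remark}

\section{Conclusions}\label{sec6}

An optimized proximal center extends the multi-stage convex relaxation for sparse QR from $n\gtrsim s^2\log p$ to $n\gtrsim s\log p$, under bounded entries and RSC alone. For every order of the noise moment, the resulting rate agrees with a low-degree lower bound. The tuning uses the sparsity, the model constants and a bound on the noise tails, and each subproblem has $O(p^2)$ constraints. Adaptive tuning and a fast solver are not addressed here.

\appendix
\section*{Appendix A}
\setcounter{section}{1}\setcounter{lemma}{0}

This appendix contains the preliminary lemmas. In Appendices A and B, unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $(\kappa,\nu)$. They do not depend on $c_0$, which is chosen last. For $\Delta\in\R^p$, write
\[
 T:=\|X\Delta\|_n,\qquad U:=\|\Delta_{S^c}\|_1/\sqrt s,\qquad
 V(\Delta):=T+U,\qquad N(\Delta):=\eta_0T+\eta U.
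\]

\noindent{\bf Proof of Lemma \ref{lem-omega}:}
Let $\pi_i=\Pr(|\varepsilon_i|>R)$. Let $\omega_i^*$ be the maximum of $\I\{|\varepsilon_i|>R\}$ and an independent Bernoulli variable with mean $(\pi-\pi_i)/(1-\pi_i)$. The $\omega_i^*$ are then independent Bernoulli variables with mean $\pi$. By Bernstein's inequality, $|\sum_i(\omega_i^*-\pi)X_{ij}X_{il}|$ exceeds $\sqrt{2n\pi x}+2x/3$ with probability at most $2\exp(-x)$. Take $x=4\log p$ and sum over the $p^2$ pairs $(j,l)$.\hfill$\Box$

\begin{lemma}\label{lem-norm}
Under Assumption \ref{ass-design}, for every $\Delta\in\R^p$ and $\Lambda\subseteq S$,
\[
 \|\Delta_\Lambda\|_1\le\sqrt{|\Lambda|/(2\kappa)}\,T+\tfrac13\sqrt s\,U
 \quad{\rm and}\quad
 \max\big(\|\Delta\|,\|\Delta\|_1/\sqrt s\big)\le\sqrt{2/\kappa}\,V(\Delta).
\]
In particular, $V$ and $N$ are norms.
\end{lemma}
\begin{proof}
A coordinate vector in $S$ shows that $2\kappa\le1$. Inside the cone, $\|\Delta\|\le T/\sqrt{2\kappa}$. Outside it, $\|\Delta_S\|_1<\sqrt sU/3$. These facts give the bounds on $\|\Delta_\Lambda\|_1$ and $\|\Delta\|_1$.

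It remains to bound $\|\Delta\|$ outside the cone. Let $\widetilde\Delta$ be supported on $S$ with entries $\pm U/\sqrt s$. For random signs, $\E\|X\widetilde\Delta\|_n^2\le U^2$, so we may fix signs with $\|X\widetilde\Delta\|_n\le U=\|\widetilde\Delta\|$. Since $\|(\Delta+\widetilde\Delta)_S\|_1\ge\frac23\sqrt sU$, the vector $\Delta+\widetilde\Delta$ lies in the cone. Hence $\|\Delta\|\le(T+U)/\sqrt{2\kappa}+U\le\sqrt{2/\kappa}\,V(\Delta)$.
\end{proof}

We use Talagrand's inequality in the following form \cite[Theorem 4]{Massart00}. Let $Z$ be the supremum of the absolute values of a countable family of centered sums, whose $i$th terms are functions of the $i$th of $n$ independent variables. If each term is bounded by $M$ and each sum has variance at most $v$, then $Z\le C(\E Z+\sqrt{vx}+Mx)$ with probability at least $1-\exp(-x)$, for an absolute constant $C$.

\begin{lemma}\label{lem-process}
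Suppose that Assumption \ref{ass-design} holds and $\eta\le1$. Let $\varphi_i:\R\to\R$ be independent random functions with $\varphi_i(0)=0$ and with Lipschitz constants $\ell_i$ such that $\E\ell_i^2\le1$ and $\ell_i\le\overline\ell:=\max(1,\sqrt n/\log p)$. For each $r>0$, with probability at least $1-p^{-3}$,
\[
 Z:=\sup_{N(\Delta)\le r}\Big|\frac1n\sum_{i=1}^n\big[\varphi_i(x_i^{\T}\Delta)-\E\varphi_i(x_i^{\T}\Delta)\big]\Big|\le Cr.
\]
\end{lemma}
\begin{proof}
Since $\eta_0\le\sqrt2\eta$, the condition $N(\Delta)\le r$ implies $V(\Delta)\le\sqrt2r/\eta_0$ and $\|\Delta_{S^c}\|_1\le r\sqrt{n/\log p}$. Let $W=n^{-1}\sum_i\sigma_i\ell_ix_i$, where the $\sigma_i$ are independent random signs. Then $\E\|W_S\|\le\sqrt{s/n}$. Conditioning on the $\ell_i$ also gives $\E\|W\|_\infty\le\sqrt{2\log(2p)/n}$. By symmetrization, the contraction principle \cite[Theorem 4.12]{LT91} and Lemma \ref{lem-norm},
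\[
 \E Z\le4\,\E\sup_{N(\Delta)\le r}|\langle W,\Delta\rangle|
 \le\frac{Cr}{\eta_0}\sqrt{\frac sn}+4r\sqrt{\frac{2\log(2p)}{\log p}}\le Cr.
\]
Each sum has variance at most $T^2/n\le r^2/\log p$. Each term is bounded by
\[
 \frac{2\overline\ell\|\Delta\|_1}{n}\le\frac{C\overline\ell\sqrt s\,r}{n\eta_0}\le\frac{Cr}{\log p}.
\]
For the last step, use $\eta_0\ge\sqrt{\log p/n}$ and $\eta\le1$ if $\overline\ell=1$, and use $\eta_0\ge\sqrt{s/n}$ otherwise. Apply Talagrand's inequality with $x=3\log p$ to a countable dense set of $\Delta$.
\end{proof}

The next lemma says that the observations with small noise see a fixed share of every level set of $X\Delta$. The proof uses Maurey's empirical method, as in \cite{RV08}. Put $\iota_i:=\I\{|\varepsilon_i|\le1\}$.

\begin{lemma}\label{lem-level}
Under Assumptions \ref{ass-design} and \ref{ass-noise}, with probability at least $1-p^{-2}$, for all $\Delta\in\R^p$ and $u>0$,
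\[
 \En\big[\iota\,\I\{|X\Delta|>u\}\big]\ge\nu\,\En\big[\I\{|X\Delta|>2u\}\big]
 -\frac{C\|\Delta\|_1^2\log n\log p}{nu^2}.
\]
\end{lemma}
\begin{proof}
Let $\mathcal I_m$ consist of the sets $\{i:|x_i^{\T}v|>h\}$, where $h>0$ and $v$ is a sum of $m$ signed coordinate vectors. Then $|\mathcal I_m|\le(n+1)(2p)^m\le p^{4m}$. Since $\E\iota_i\ge2\nu$, we have $\E\exp(-\sum_{i\in I}\iota_i)\le\exp(-\nu|I|)$. By Markov's inequality, outside an event of probability $\sum_{m\ge1}p^{-3m}\le p^{-2}$,
\begin{equation}\label{net}
 \sum_{i\in I}\iota_i\ge\nu|I|-7m\log p\qquad\forall\,m\ge1,\ I\in\mathcal I_m.
\end{equation}

Fix $\Delta$ and $u$. The claim is trivial if $\|\Delta\|_1\le2u$. Otherwise put $m=\lceil8\|\Delta\|_1^2u^{-2}\log(4n)\rceil$. Consider the random vector that equals $\|\Delta\|_1{\rm sign}(\Delta_j)$ times the $j$th coordinate vector with probability $|\Delta_j|/\|\Delta\|_1$, and let $\overline v$ be the average of $m$ independent copies. By Hoeffding's inequality, $\Pr(|x_i^{\T}(\overline v-\Delta)|>u/2)\le1/(2n)$. So some realization has $\|X(\overline v-\Delta)\|_\infty\le u/2$. The set $I=\{i:|x_i^{\T}\overline v|>3u/2\}$ belongs to $\mathcal I_m$, and
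\[
 \{i:|x_i^{\T}\Delta|>2u\}\subseteq I\subseteq\{i:|x_i^{\T}\Delta|>u\}.
\]
The claim follows from \eqref{net}.
\end{proof}

\begin{lemma}\label{lem-rip}
Let $X\in\{\pm1\}^{n\times p}$ have i.i.d.\ rows whose second moment matrix is the identity. If $n\ge Cs\log^4p$ for a large absolute constant $C$, then with probability at least $1-1/p$, Assumption \ref{ass-design} holds with $\kappa=1/8$ for every $S$ of size $s$.
\end{lemma}
\begin{proof}
Put $m=1600s$. By the restricted isometry theorem for bounded orthonormal systems \cite[Theorem 12.31]{FR13}, with the stated probability $\frac12\|v\|^2\le\|Xv\|_n^2\le\frac32\|v\|^2$ for all $m$-sparse $v$. Split $\Delta$ into blocks of $m$ entries in decreasing order of magnitude. The norms of the blocks after the first sum to at most $\|\Delta\|_1/\sqrt m$. Hence $\|X\Delta\|_n\ge\|\Delta\|/\sqrt2-2\|\Delta\|_1/\sqrt m$. On the cone, $\|\Delta\|_1\le4\sqrt s\|\Delta\|$, and so $\|X\Delta\|_n\ge\|\Delta\|/2$.
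\end{proof}

\section*{Appendix B}
\setcounter{section}{2}\setcounter{lemma}{0}

We first fix the event on which Theorems \ref{thm-bound} and \ref{thm-linear} hold. Put $\xi_i:=\tau-\I\{\varepsilon_i\le0\}$ and $H(u):=\min(u^2,|u|)$. Knight's identity \cite{Knight98} reads
\[
 \theta_\tau(\varepsilon_i-u)-\theta_\tau(\varepsilon_i)=-\xi_iu+J_i(u),\qquad
 J_i(u):=\int_0^u\big(\I\{\varepsilon_i\le v\}-\I\{\varepsilon_i\le0\}\big)dv.
\]
The function $J_i$ is nonnegative, $1$-Lipschitz, and nondecreasing in $|u|$ on each half-line. Assumption \ref{ass-noise} gives $\E\xi_i=0$ and $\E J_i(u)\ge\frac\nu2H(u)$.

Apply Lemma \ref{lem-process} with $r=1$ to $\varphi_i(u)=\xi_iu$ and to $\varphi_i(u)=\zeta_iu/B$. The second choice is admissible by Assumption \ref{ass-tuning}(a) and (c), since $|\zeta_i|\le R-B$. Both bounds extend to all $\Delta$ by homogeneity. Apply the lemma also to $\varphi_i(u)=J_i({\rm sign}(u)[u]_B)\le J_i(u)$, with $r=2^jB/n$ for $0\le j\le\lceil\log_2n\rceil$. This last process is bounded by $B$, so the range $N(\Delta)>B$ needs no estimate. Thus, with probability at least $1-2p^{-2}$, for all $\Delta$ and $t=X\Delta$,
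\begin{align}
 f_\tau(\varepsilon-t)-f_\tau(\varepsilon)&\ge\tfrac\nu2\En H([t]_B)-C\big(N(\Delta)+B/n\big),\label{ev-check}\\
 \En[\zeta t]&\le b\,\En|t|+CBN(\Delta).\label{ev-zeta}
\end{align}
We intersect this event with those of Lemmas \ref{lem-omega} and \ref{lem-level}. The result has probability at least $1-5p^{-2}$, and the rest of the argument is deterministic on it.

Assumption \ref{ass-tuning}(a) and (b) give $\pi\le c_0$ and $s\mu\le6\sqrt{c_0}$. By \eqref{leverage} and Lemma \ref{lem-norm},
\begin{equation}\label{ev-omega}
 \En[\omega(X\Delta)^2]\le C\sqrt{c_0}\,V(\Delta)^2\qquad\forall\,\omega\in\Omega,\ \Delta\in\R^p.
\end{equation}
The following lemma shows that the three loss terms together supply quadratic curvature at all scales.

\begin{lemma}\label{lem-curvature}
Let $\Delta,\Delta'\in\R^p$ and $\omega\in\Omega$. Write $t=X\Delta$, $t'=X\Delta'$, $V=V(\Delta)$ and $V'=V(\Delta')$, and define
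\[
 A_1:=\En H([t]_B),\qquad A_2:=\En\big[\iota\,g(d_B(t))\big],\qquad
 A_3:=\tfrac12\En\big[d_R\big((e-\omega)\varepsilon-t+\omega t'\big)^2\big].
\]
Then $T^2\le C\big[BA_1+A_2+A_3+\sqrt{c_0}(V^2+V'^2)\big]$.
\end{lemma}
\begin{proof}
We have $T^2\le2\En([t]_{2R}^2)+2\En(d_{2R}(t)^2)$. If $\omega_i^*=0$, then $|\varepsilon_i|\le R$. So, for every $i$,
\[
 d_{2R}(t_i)\le d_R\big((1-\omega_i)\varepsilon_i-t_i+\omega_it_i'\big)+\omega_i|t_i'|+\omega_i^*|t_i|.
\]
Squaring and applying \eqref{ev-omega} to $\omega$ and to $\omega^*$ gives $\En(d_{2R}(t)^2)\le6A_3+C\sqrt{c_0}(V^2+V'^2)$.

Since $B\ge1$, we have $\En([t]_{8B}^2)\le64\En([t]_B^2)\le64BA_1$. This finishes the proof if $R\le4B$. If $R>4B$, then
\[
 g(d_B(t_i))\ge\int_{4B}^R(u-2B)\,\I\{|t_i|>u\}\,du\ge\frac12\int_{4B}^Ru\,\I\{|t_i|>u\}\,du.
\]
Moreover, $\int_{4B}^Ru\,\I\{|t_i|>2u\}\,du=\frac18([t_i]_{2R}^2-[t_i]_{8B}^2)$. Integrating the inequality of Lemma \ref{lem-level} therefore gives
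\[
 A_2\ge\frac{\nu}{16}\En\big([t]_{2R}^2-[t]_{8B}^2\big)-\frac{C\|\Delta\|_1^2\log n\log p\log(R/B)}{n}.
\]
The last term is at most $Cc_0V^2$ by Lemma \ref{lem-norm} and Assumption \ref{ass-tuning}(a).
\end{proof}

Set $E_k:=\lambda\sqrt s/\gamma_k$ and $\Lambda_k:=\{j\in S:|\beta_j^*|<3/\rho_{k-1}\}$.

\begin{lemma}\label{lem-step}
Let $k\ge1$, and let $(\beta,\omega)\in\R^p\times\Omega$ satisfy
\begin{equation}\label{basic}
 F_k(\beta,\omega)\le F_k(\beta^*,\omega^*)+\langle\delta^k,\beta-\beta^*\rangle+1/n.
\end{equation}
Put $\Delta=\beta-\beta^*$ and $\Delta'=\beta^{k-1}-\beta^*$. If $c_0$ is small enough, then for a constant $C_1\ge1$ depending only on $(\kappa,\nu)$,
\begin{equation}\label{step}
 T^2+E_kU\le C_1\Big[\sqrt{c_0}(V^2+V'^2)+\frac{r_kV}{\gamma_k}
 +\frac{\eta_0^2+\lambda^2|\Lambda_k|}{\gamma_k^2}+\frac{b^2}{B}\Big].
\end{equation}
\end{lemma}
\begin{proof}
Use the notation of Lemma \ref{lem-curvature}. Write $\gamma=\gamma_k$, $\rho=\rho_{k-1}$ and $w=w^{k-1}$, and recall that $\gamma B\le1$. We compare the terms of $F_k$ at the two points. The check loss is covered by \eqref{ev-check}.

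If $\iota_i=1$, then $g(\varepsilon_i)=\zeta_i=0$ and $|\varepsilon_i-t_i|\ge d_B(t_i)$. For the other indices we use the convexity of $g$. With \eqref{ev-zeta}, this gives
\[
 \gamma\En[g(\varepsilon-t)-g(\varepsilon)]\ge\gamma A_2-\gamma b\,\En|t|-CN(\Delta).
\]
By Assumption \ref{ass-tuning}(c), $\gamma b\le b/B\le\sqrt{c_0}\le\nu/4$. Hence $\gamma bu\le\frac\nu4H(u)+\gamma^2b^2/\nu$ for all $u\ge0$. Since $|t|\le[t]_B+t^2/B$,
\[
 \gamma b\,\En|t|\le\tfrac\nu4A_1+\gamma^2b^2/\nu+\gamma\sqrt{c_0}\,T^2.
\]

Next, $z^{k-1}=\varepsilon-t'$. So the proximal term equals $\gamma A_3$ at $(\beta,\omega)$. At $(\beta^*,\omega^*)$ it equals
\[
 \tfrac\gamma2\En\big[d_R\big((e-\omega^*)\varepsilon+\omega^*t'\big)^2\big]
 \le\tfrac\gamma2\En[\omega^*t'^2]\le C\gamma\sqrt{c_0}\,V'^2.
\]

For the penalty, \eqref{wk} gives $w_j\le\rho|\beta_j^{k-1}|$, and $w_j=1$ if $\rho|\beta_j^{k-1}|\ge2$. Thus $w_j\le\rho|\Delta_j'|$ for $j\notin S$, and $1-w_j\le\rho|\Delta_j'|$ for $j\in S\setminus\Lambda_k$. By Lemma \ref{lem-norm},
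\begin{align*}
 \sum_j(1-w_j)(|\beta_j^*|-|\beta_j|)
 &\le\|\Delta_{\Lambda_k}\|_1-\sqrt s\,U+\rho\|\Delta\|\|\Delta'\|\\
 &\le C\sqrt{|\Lambda_k|}\,T-\tfrac23\sqrt s\,U+C\rho VV'.
\end{align*}

Insert these estimates into \eqref{basic}. Use $\lambda\rho\le c_0\gamma$ and $|\langle\delta^k,\Delta\rangle|\le Cr_kV$. Since $\eta\le c_0\lambda\sqrt s$, the part $C\eta U$ of $CN(\Delta)$ is at most $\lambda\sqrt sU/6$. We obtain
\begin{align*}
 &\tfrac\nu4A_1+\gamma A_2+\gamma A_3+\tfrac12\lambda\sqrt s\,U\\
 &\qquad\le C\Big[\gamma\sqrt{c_0}(V^2+V'^2)+\big(\eta_0+\lambda\sqrt{|\Lambda_k|}\big)T+r_kV+B/n+\gamma^2b^2\Big].
\end{align*}
By Lemma \ref{lem-curvature} and $\gamma B\le1$, the first three terms on the left sum to at least $c\gamma T^2-C\gamma\sqrt{c_0}(V^2+V'^2)$. Divide by $\gamma$, and absorb the term linear in $T$ by Young's inequality. Since $B/(n\gamma)\le\eta_0^2/\gamma^2$ and $\gamma b^2\le b^2/B$, we arrive at \eqref{step}.
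\end{proof}

\noindent{\bf Proof of Theorem \ref{thm-bound}:}
Let $C_2=4C_1+1$, and take $c_0$ so small that also $6\sqrt{c_0}C_2^2\le1$. Write $V_k:=V(\beta^k-\beta^*)$. By Lemma \ref{lem-norm}, it suffices to prove $V_k\le C_2E_k$ for all $k$. We use induction and localization by convexity, as in \cite{vdG08}.

For $k=0$ we have $V_0=\|X\beta^*\|_n$. If $\omega_i^*=0$, then $|x_i^{\T}\beta^*|\le\|y\|_\infty+R$. By \eqref{ev-omega}, $V_0^2\le(\|y\|_\infty+R)^2+C\sqrt{c_0}V_0^2$. For small $c_0$ this gives $V_0\le2(\|y\|_\infty+R)\le2E_0$.

Now suppose that $V_{k-1}\le C_2E_{k-1}\le2C_2E_k$ but $V_k>C_2E_k$. The set of points of $\R^p\times\Omega$ satisfying \eqref{basic} is convex. It contains $(\beta^*,\omega^*)$ and, by \eqref{inexact}, $(\beta^k,\omega^k)$. So it contains a point with $V=C_2E_k$. By Assumption \ref{ass-tuning},
\[
 \eta_0^2\le\lambda^2s,\qquad|\Lambda_k|\le s,\qquad b^2/B\le E_k^2,\qquad r_k/\gamma_k\le c_0E_k.
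\]
At that point, the right-hand side of \eqref{step} is therefore at most
\[
 C_1\big(5\sqrt{c_0}C_2^2+c_0C_2+3\big)E_k^2\le4C_1E_k^2.
\]
The left-hand side is at least $E_kV-E_k^2/4=(4C_1+3/4)E_k^2$. This is a contradiction.\hfill$\Box$

\medskip

\noindent{\bf Proof of Theorem \ref{thm-linear}:}
For $k>k_0$ we have $\gamma_k=1/B$ and $\Lambda_k=\Lambda$. Apply Lemma \ref{lem-step} at $(\beta^k,\omega^k)$. Since $U\le C_2E_k$, we have $V_k^2\le2T^2+2U^2\le2C_2(T^2+E_kU)$. Our choice of $c_0$ gives $2C_1C_2\sqrt{c_0}\le1/8$, and Young's inequality gives $2C_1C_2Br_kV_k\le\frac38V_k^2+CB^2r_k^2$. Hence
\[
 \tfrac12V_k^2\le\tfrac18V_{k-1}^2+C\big[B^2(\eta_0^2+\lambda^2|\Lambda|+r_k^2)+b^2/B\big].
\]
It follows that
\[
 V_k\le\tfrac12V_{k-1}+C\big[B\eta_0+b/\sqrt B+B\lambda\sqrt{|\Lambda|}+Br_k\big].
\]
Iterate from $V_{k_0}\le C_2B\lambda\sqrt s$ and use Lemma \ref{lem-norm}.\hfill$\Box$

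\medskip

\noindent{\bf Proof of Theorem \ref{thm-moment}:}
Here constants may also depend on $(q,\sigma)$. Write $K=K_q(\Gamma)$ and take $C'\ge\sigma c_0^{-1/q}$. Since $1\le B\le C'K$, it suffices to verify Assumption \ref{ass-tuning}. Condition (b) follows from Markov's inequality, and (d) holds by construction. If $B=R$, then (a) and (c) are immediate.

Suppose that $B=C'K<R$. Then $K<\Gamma^{1/q}$, and so $K\ge\Theta_q(\Gamma)$ by \eqref{Kq}. Also
\[
 R/B\le\Gamma^{1/q}/K\le\Gamma^{1/2}\le\min\big(n,\,1+\sqrt n/\log p\big),
\]
because $n\ge C''s\log^3p$. This gives (a) for large $C''$.

For the variance, $\E\zeta_i^2\le\sigma^2$ if $q\ge2$, and $\E\zeta_i^2\le\sigma^qR^{2-q}\le C\Gamma^{2/q-1}$ if $q<2$. In both cases $\E\zeta_i^2\le CK^2\le c_0B^2$ for large $C'$.

For the bias, if $q\ge1$ then $b\le\sigma^qB^{1-q}\le B^{3/2}\eta$, since $B^{q+1/2}\eta\ge(C')^{q+1/2}$. If $q<1$, then $b\le\sigma^qR^{1-q}\le C\eta\,\Theta_q(\Gamma)^{3/2}\le B^{3/2}\eta$ for large $C'$. As $\eta\le\lambda\sqrt s$, condition (c) follows.\hfill$\Box$

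\section*{Appendix C}

This appendix proves Theorem \ref{thm-lower}. Under $P$, the signal has a large size $L$ on a few rows, where it resembles the tail of the noise. On the other rows the signal is small, and the noise may be skewed so as to cancel the correlation that the first group creates between the covariates and the large responses.

Put $G=\Gamma/D$ and $K_*=K_q(G)$. Let $c_1$ be a small constant depending only on $\tau$. The constant $C$ of the theorem is chosen after $c_1$. Since $C\le K_*\le G^{1/q}$, both $K_*$ and $G$ may be assumed as large as needed. In particular, $\Gamma=s\eta^2$.

\medskip

\noindent{\bf Step 1: Two scales.}
We find $L\ge2$ and $K\ge\max(1,cK_*)$ such that
\begin{equation}\label{KL}
 K\le c_1L,\qquad L^q\le c_1G,\qquad L^2\le c_1GK^2,
\end{equation}
and such that one of the following holds:
\[
 {\rm(I)}\ \ K^2\le c_1L^{2-q};\qquad\qquad
 {\rm(II)}\ \ K^{3/2}\eta\le c_1L^{1-q}\ \ {\rm and}\ \ K\eta^2\le c_1.
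\]
Let $c_2=c_1^{1+1/q}$. If $c_2K_*\le G^{1/q-1/2}$, take $L=(c_1^2G)^{1/q}$ and $K=\sqrt{c_1}L^{1-q/2}$. Then $K$ is a constant multiple of $G^{1/q-1/2}$ and $L^2/K^2=c_1G$, so \eqref{KL} and (I) hold.

Otherwise $K_*=\min(G^{1/q},\Theta_q(G))$, and we obtain \eqref{KL} and (II) as follows.
\begin{itemize}
\item If $q\ge1$, take $L=c_1K_*$ and $K=c_1L$. Then \eqref{KL} holds for large $G$. Moreover, $K^{3/2}\eta L^{q-1}\le c_1L^{q+1/2}\eta\le c_1$ and $K\eta^2\le K^{3/2}\eta\le c_1$.
\item If $q<1$, take $L=(c_1G)^{1/q}$ and $K=c_2K_*$. Then $G^{1/q-1/2}<K\le c_1L$, which gives \eqref{KL}. Moreover, $K^{3/2}\eta\le c_2G^{1/q-1}=c_1^2L^{1-q}$. Dividing by $K$ gives $\sqrt K\eta\le c_2$.
\end{itemize}

\noindent{\bf Step 2: Further parameters.}
Let $\alpha$ be the smallest multiple of $2/s$ that is at least $\alpha_0:=L/(K\eta\sqrt s)$. Since $\alpha_0\ge2/\sqrt s$, we have $\alpha\le2\alpha_0$. By \eqref{KL},
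\begin{equation}\label{Dalpha}
 D\alpha^2\le4L^2/(GK^2)\le4c_1.
\end{equation}
In particular, $\alpha\le1$ and $D\le s/2$.

In case (I), set $\alpha'=0$. In case (II), let $\alpha'$ be the smallest multiple of $2/s$ that is at least $\alpha_0':=c_1^{1/4}/\sqrt{Ks}$. Here $K\le c_1/\eta^2\le c_1s$, so $\alpha_0'\ge2/s$ and $\alpha'\le2\alpha_0'<1/\sqrt s$. Define
\[
 \pi_0:=\frac{1/s-\alpha'^2}{\alpha^2-\alpha'^2},\qquad
 \varpi:=\frac{L^{-q}}{4},\qquad
 \varsigma:=\frac{L\alpha'}{\alpha},\qquad
 \vartheta:=\begin{cases}0&{\rm in\ case\ (I)},\\[2pt]
 \dfrac{\pi_0\alpha}{(1-\pi_0)\alpha'}&{\rm in\ case\ (II)}.\end{cases}
\]
In both cases,
\begin{equation}\label{pi0}
 \pi_0\le\frac{1}{s\alpha^2}\le\frac{K^2\eta^2}{L^2}\le c_1L^{-q}\le\varpi\le\frac14,
 \qquad\pi_0\alpha\le\frac KL\sqrt{\frac{\log p}{n}}.
\end{equation}
In case (II) we also have
\begin{equation}\label{skew}
 \varsigma\le2c_1^{1/4}\sqrt K\eta\le2c_1^{3/4},\qquad
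 \alpha'\varsigma\le4\sqrt{\frac{c_1\log p}{n}},\qquad
 \vartheta\le\frac{2K^{3/2}\eta}{c_1^{1/4}L}\le2c_1^{3/4}L^{-q}.
\end{equation}
Hence $\vartheta\le\varpi$ and $\vartheta+\varsigma\le\underline\tau/4$ in both cases.

\medskip

\noindent{\bf Step 3: The two models.}
Let $\phi$ be the uniform density on $[-\tau,1-\tau]$, and let $\phi_L^\pm:=\phi(\cdot\mp L)$. Let $\phi_\pm$ be the uniform densities on $\pm[\underline\tau/2,\underline\tau]$. With $\tau_+=1-\tau$ and $\tau_-=\tau$, define
\begin{gather*}
 \psi_{\rm out}:=\tau_+\phi_L^+-\tau_-\phi_L^-,\qquad
 \psi_{\rm in}:=\tau_+\phi_+-\tau_-\phi_-,\\
 h_0:=(1-\varpi)\phi+\varpi|\psi_{\rm out}|,\qquad
 \psi:=\vartheta(\psi_{\rm in}-\psi_{\rm out})+(1-\varpi)\varsigma(\phi_+-\phi_-).
\end{gather*}
We have $\int\psi=0$, and Step 2 gives $|\psi|\le h_0$. So $h_0\pm\psi$ are densities. Direct integration gives
\begin{equation}\label{cdf}
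 \int_{-\infty}^u(h_0\pm\psi)=\tau+(1-\varpi)(u\mp\varsigma)\qquad{\rm for}\ |u|\le\underline\tau/2.
\end{equation}

Under $P$, choose $S$ uniformly among the sets of size $s$. Let $\beta_j^*=L/(s\alpha)$ on $S$ and $\beta_j^*=0$ elsewhere. Then $\|\beta^*\|\ge K\eta/2$. Writing $\overline x=s^{-1}\sum_{j\in S}x_j$, we have $x^{\T}\beta^*=L\overline x/\alpha$. Given $S$, draw the observations independently according to the following table, in which each line stands for two cases:
\[
\begin{array}{c|c|c|c}
 \text{probability}&\overline x&x^{\T}\beta^*&\text{density of the response}\\\hline
 \pi_0\tau_\pm&\pm\alpha&\pm L&\phi_L^\pm\\
 (1-\pi_0)/2&\pm\alpha'&\pm\varsigma&h_0\pm\psi
\end{array}
\]
Given $\overline x$, the vector $x$ is independent of the response and uniform among the sign vectors with this value of $\overline x$. Such vectors exist because $s$ is even. The marginal density of the response is
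\[
 \overline h=(1-\pi_0)h_0+\pi_0|\psi_{\rm out}|=(1-\varpi')\phi+\varpi'|\psi_{\rm out}|
 \quad{\rm for\ some}\ \varpi'\in[\varpi,2\varpi].
\]
Under $Q$, let $\beta^*=0$, let $X$ be uniform on $\{\pm1\}^{n\times p}$, and let the $y_i$ be independent of $X$ and i.i.d.\ with density $\overline h$. This gives part (a).

We check membership in $\mathcal M_q$. Under either model, the noise entries are independent given $(X,\beta^*)$. By \eqref{cdf} and the forms of $\phi$ and $\overline h$, each satisfies $\Pr(\varepsilon_i\le0)=\tau$ and has density at least $1/2$ on $[-\underline\tau/4,\underline\tau/4]$. So Assumption \ref{ass-noise} holds with $\nu=\underline\tau/8$. Also $|\varepsilon_i|\le2L$ and $\Pr(|\varepsilon_i|>2)\le2\varpi$, which gives $\E|\varepsilon_i|^q\le2^{q+1}$.

The choice of $\pi_0$ gives $\E_P\overline x^2=1/s$. Given $S$, exchangeability then yields $\E_P[x_jx_l]=0$ for distinct $j,l\in S$. The rows are thus isotropic under both models, and Lemma \ref{lem-rip} applies.

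\medskip

\noindent{\bf Step 4: Moments of one observation.}
Let $M_j(m)$ be the expected product of $j$ distinct entries of a uniform sign vector of length $s$ with average $m$. Multiplying this product by the sum of all entries gives
\[
 smM_j=jM_{j-1}+(s-j)M_{j+1}.
\]
For $1\le j<J\le s/2$, it follows that $|M_{j+1}|\le2|m||M_j|+(2J/s)|M_{j-1}|$. Since $M_0=1$ and $M_1=m$, induction gives $|M_J|\le(2|m|+\sqrt{2J/s})^J$. With $\binom uj\le(3u/j)^j$, we obtain
\begin{equation}\label{slice}
 \binom ujM_j(m)^2\le\big(48u\max(m^2,1/s)\big)^j\qquad(1\le j\le u\le D).
\end{equation}

Let $v_j$ be the density of the signed measure $A\mapsto\E_P[M_j(\overline x)\I\{y_1\in A\}]$, where $\overline x$ refers to the first observation. Put $W_j:=\int v_j^2/\overline h$. Then $W_0=1$ and
\[
 v_1=\pi_0\alpha\,\psi_{\rm out}+(1-\pi_0)\alpha'\psi.
\]
In case (I), \eqref{pi0} gives $W_1\le(\pi_0\alpha)^2/\varpi\le4c_1\log p/n$. In case (II), the choice of $\vartheta$ cancels $\psi_{\rm out}$, and
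\[
 v_1=\pi_0\alpha\,\psi_{\rm in}+(1-\pi_0)(1-\varpi)\alpha'\varsigma(\phi_+-\phi_-).
\]
This function is supported where $\overline h\ge1/2$. By \eqref{KL}, \eqref{pi0} and \eqref{skew}, we get $W_1\le C_\tau c_1\log p/n$ in both cases. Here and below, $C_\tau$ depends only on $\tau$.

For $j\ge2$, we have $|v_j|\le\pi_0|M_j(\alpha)||\psi_{\rm out}|+|M_j(\alpha')|\overline h$, and so
\[
 W_j\le2\pi_0^2M_j(\alpha)^2/\varpi+2M_j(\alpha')^2.
\]
By \eqref{Dalpha}, the geometric series arising from \eqref{slice} has ratio at most $1/2$. For $u\le D$, it follows that
\[
 \sum_{j=2}^u\binom ujW_j\le C_\tau u^2\Big(\frac{\pi_0^2\alpha^4}{\varpi}+\frac1{s^2}\Big)
 \le\frac{C_\tau uDL^q}{s^2}\le\frac{C_\tau c_1u\log p}{n}.
\]
For small $c_1$, we conclude that
\begin{equation}\label{chi}
 \bigg(\sum_{j=0}^u\binom ujW_j\bigg)^{n}\le p^{u/6}\qquad(1\le u\le D).
\end{equation}

\noindent{\bf Step 5: Statistics of low column degree.}
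For a set $A$ of matrix positions, let $X^A:=\prod_{(i,l)\in A}X_{il}$. Let $I(A)$ be the set of columns that $A$ meets, and let $j_i$ be the number of its positions in row $i$. A statistic of column degree at most $D$ has an expansion $\Phi=\sum_{|I(A)|\le D}\Phi_A(y)X^A$. By orthogonality, $\sum_{A\ne\emptyset}\E_Q\Phi_A^2\le{\rm Var}_Q\,\Phi$.

The vector $y$ has the same law under $P$ and $Q$, and under $P$ it is independent of $S$. Hence the term $A=\emptyset$ does not contribute to $\E_P\Phi-\E_Q\Phi$, and
\[
 \E_P[X^A\mid y]=\Pr\big(I(A)\subseteq S\big)\prod_{i=1}^n\frac{v_{j_i}(y_i)}{\overline h(y_i)}.
\]
The Cauchy--Schwarz inequality gives $|\E_P\Phi-\E_Q\Phi|^2\le\Xi\cdot{\rm Var}_Q\,\Phi$, where
\[
 \Xi:=\sum_{1\le|I(A)|\le D}\Pr\big(I(A)\subseteq S\big)^2\prod_{i=1}^nW_{j_i}.
\]
Group the sets $A$ by $I(A)$. By \eqref{chi} and $p\ge s^3$,
\[
 \Xi\le\sum_{u=1}^D\binom pu\Big(\frac sp\Big)^{2u}p^{u/6}
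 \le\exp\big(s^2p^{-5/6}\big)-1\le2p^{-1/6}.
\]
This proves part (b).\hfill$\Box$

\end{document}
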